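# Optimal Black-Box Construction of a Channel Code from an Arbitrary Source Code with Decoder Side Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** Muramatsu and Miyake showed that any source code with decoder side information, of block length $n$ and rate $r$, yields a channel code of any rate $R<H-r$ with nearly the same error probability. Here $H$ is the spectral inf-entropy rate of the source. Their theorem does not bound the complexity of the encoder. We determine the worst-case complexity of this conversion for black-box constructions. These call the source code, the cumulative distribution of the source and a channel simulator as subroutines, and read channel outputs only through the source decoder. With one block, the optimal time exponent is $\min\{R,r/2\}$, and the error probability is at most $1+o(1)$ times that of the source code plus an exponentially small term. For any fixed number of independent blocks, we find the optimal rate as a function of the time exponent, outside a discrete set of exponents. In polynomial time, the optimal rate obtainable from source codes with error probability at most $\varepsilon<1$ is $\max_{k\ge1}[(1-\varepsilon^k)H-r]/k$, and $\Theta(n/\log n)$ independent blocks are necessary and sufficient.

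## I. Introduction

In source coding with decoder side information [1], an encoder describes a word $x\in\mathcal X^n$ by a codeword $Ax$ of about $nr$ bits. A decoder $x_A$ estimates $x$ from $Ax$ and a correlated word $y$. We regard $y$ as the output of a channel with input $x$, and write $\mathrm{Error}(A)$ for the error probability.

Muramatsu and Miyake [2, Theorem 1] proved that every such code, for a general source $\boldsymbol X$ and a general channel, can be turned into a channel code. If $r+R<\underline H(\boldsymbol X)$, then for every $\delta>0$ and all large $n$ their code has rate $R$ and error probability at most
$$\mathrm{Error}(A)+\delta. \tag{1}$$
To send a message $m$, their encoder samples the source conditioned on $Ax=c$ and $Bx=m$, where $c$ is fixed and $B$ is a hash function. They suggest sum-product and Monte Carlo methods for this step, but prove no time bound. When $(Ax,Bx)$ is nearly uniform, rejection sampling takes about $2^{n(r+R)}$ trials. An efficient source code therefore need not give an efficient channel code in this way.

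This paper gives constructions with explicit complexity and proves that they are optimal, in the worst case, among black-box constructions. Such a construction calls $A$, $x_A$, the cumulative distribution of the source and a channel simulator as subroutines. It handles a channel output only by passing it to $x_A$. Write $H=\underline H(\boldsymbol X)$.

1. **One block (Corollary 2).** At the rates and block length of [2], the bound (1) can be replaced by $(1+\delta)\mathrm{Error}(A)+2^{-\Omega(n)}$. The code runs in time $2^{nt}$ for any $t>\min\{R,r/2\}$, and this threshold is optimal.
2. **A fixed number of blocks (Theorem 1).** We find the optimal rate for $N$ independent uses of the block channel and time $2^{nt}$, whenever $r/t$ is not an integer.
3. **Polynomial time (Theorem 3).** If $\mathrm{Error}(A)\to0$, every rate below $H-r$ is attained in polynomial time, with any fixed error probability, using $O(n/\log n)$ independent blocks. This order is necessary. If we only know that $\mathrm{Error}(A)\le\varepsilon$, the optimal rate is $\max_{k\ge1}[(1-\varepsilon^k)H-r]/k$, and subexponential time gives nothing more.

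The relation between the two coding problems goes back to Slepian and Wolf [1] and Wyner [3]. Ahlswede and Dueck [4] related their error exponents for memoryless sources, and [5] extends this to quantum side information. Reductions related to that of [2] appear in [6], [7]. These works do not give efficient conversions of arbitrary codes. Bauwens and Zimand [8] give efficient encoders for general channels, with decoders that are in general inefficient.

Efficient conversions are known for linear codes and memoryless channels [9]–[11]. The closest to our multi-block codes is the chaining construction of Böcherer and Mathar [12], developed by Mondelli, Hassani and Urbanke [13]. It places the parity checks of one block in another block and ends the chain with a separate channel code. We use their chaining idea. Here the source code may be nonlinear, the block channel is arbitrary, and no separate channel code is available. We know of no earlier lower bound for the conversion. A related bound, for rejection sampling in black-box steganography, is in [14].

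Several other tools are borrowed. We draw a fixed codeword from the output distribution of the encoder as in [2]. We also use the interval algorithm [15], a one-shot estimate in the style of [16], and concatenation [17]. The converse proofs reconstruct a computation from a short description, in the spirit of [18], and remove advice by the multi-instance method (see [19]).

Section II defines the model. Section III treats a fixed number of blocks, and Section IV treats polynomial time. The proofs are collected in Section V.

## II. Black-Box Constructions

Logarithms are to base 2, and $u\|v$ denotes concatenation. The alphabet $\mathcal X$ is finite and $\mathcal Y$ is arbitrary. A general source $\boldsymbol X=\{\mu_n\}$ is a sequence of distributions on $\mathcal X^n$. A general channel $\{W_n\}$ is a sequence of channels from $\mathcal X^n$ to $\mathcal Y^n$. The spectral inf-entropy rate $\underline H(\boldsymbol X)$ is the supremum of the numbers $H'$ for which $\mu_n(\{x:\mu_n(x)>2^{-nH'}\})\to0$ [20]. We usually drop the index $n$.

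Throughout, fix $0<r<H\le\log|\mathcal X|$ and put $a=\lceil nr\rceil$.

**Definition 1.** An *instance* consists of a general source with $\underline H(\boldsymbol X)\ge H$, a general channel, and for every $n$ arbitrary maps
$$A:\mathcal X^n\to\{0,1\}^a,\qquad x_A:\{0,1\}^a\times\mathcal Y^n\to\mathcal X^n.$$
Its error probability is $\mathrm{Error}(A)=\Pr[x_A(AX|Y)\ne X]$, where $X\sim\mu$ and $Y\sim W(\cdot|X)$.

**Definition 2.** A *black-box construction* with $N=N(n)$ blocks and rate $R$ consists of a randomized encoder and decoder for each large $n$. The encoder maps a uniform message, from a set of size $M\ge2^{nNR}$, to words $x_1,\dots,x_N\in\mathcal X^n$. These pass through independent copies of $W$, and the decoder estimates the message.

The two algorithms share a string $\theta$ of length $S$, where $1\le S\le2^{o(n)}$. This string may depend on the instance. Otherwise they access the instance only through the following calls:

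1. given $x$, obtain $Ax$;
2. given $c$ and a channel output $y$, obtain $x_A(c|y)$;
3. given $x$ and $p$, obtain $\lfloor2^p\mu(\{x':x'<x\})\rfloor$, where the order is lexicographic;
4. given $x$, obtain a new sample from $W(\cdot|x)$.

A received or simulated channel output can be used only as the argument $y$ of call 2. The *cost* is the larger of the two worst-case running times, with unit time for a call or for drawing a uniform integer. It is at least $N$.

**Remark 1.** The string $\theta$ plays the role of $(B,c)$ in [2]. The restriction on outputs reflects the fact that $\mathcal Y$ is an abstract set, as in generic models of computation [21]. The decoder $y\mapsto Bx_A(c|y)$ of [2] obeys it. Call 3 takes polynomial time for memoryless and Markov sources with rational parameters.

**Remark 2.** In our direct results, $\theta$ has polynomial length and is drawn at random, independently of the instance. The error bounds hold for every message on average over $\theta$. Hence they hold for the average error probability with some fixed $\theta$. Our converse results hold for every $\theta$ and count only calls, so all other computation is free.

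## III. Channel Code with a Fixed Number of Blocks

A *random affine permutation* of $\{0,1\}^h=\mathrm{GF}(2^h)$ is a map $\pi(v)=\alpha_1v+\alpha_0$, with $\alpha_1\ne0$ and $\alpha_0$ independent and uniform. It sends any two distinct points to a uniformly random pair of distinct points. In particular, for any real function $g$ and $v\ne v'$, the variables $g(\pi(v))$ and $g(\pi(v'))$ have nonpositive covariance. The field can be constructed in time polynomial in $h$ [22].

### A. Reduction to a Uniform Source

Let $\phi:\{0,1\}^h\to\mathcal X^n$ and $B:\mathcal X^n\to\{0,1\}^h$ be given. To *send* $w\in\{0,1\}^h$ means to feed $\phi(w)$ to the channel. Define
$$\tilde Aw=A\phi(w),\qquad D(c,y)=Bx_A(c|y),$$
$$e(w)=\Pr[D(\tilde Aw,Y)\ne w\mid w\text{ is sent}],\qquad \bar e=2^{-h}\sum_we(w).$$

**Lemma 1.** *Let $0<H'<H$ and $h=\lfloor nH'\rfloor$. There are $\kappa_0>0$ and random maps $\phi,B$, computable in polynomial time from a shared random string and call 3, with the following property. For every instance and all large $n$, with probability at least $1-2^{-\kappa_0n}$,*
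$$\bar e\le(1+o(1))\,\mathrm{Error}(A)+2^{-\kappa_0n}. \tag{2}$$

In Lemmas 2–4 the maps $\phi,B$ are fixed, and $\pi$ is a shared random affine permutation of $\{0,1\}^h$. The string $u$ to be transmitted is called the *payload*.

### B. Search Blocks and Split Blocks

A *search block* carries a payload of $b\le h$ bits. The encoder sends $\pi(u\|0^{h-b})$. The decoder *accepts* $u'$ if the word $w'=\pi(u'\|0^{h-b})$ satisfies $D(\tilde Aw',y)=w'$. It outputs the first accepted payload, or an erasure if there is none. The cost is $2^b\,\mathrm{poly}(n)$.

**Lemma 2.** *For every payload $u$, the decoder accepts $u$ with probability $1-\bar e$. It accepts some other payload with probability at most $2^{b+a-h}$.*

A *split block* divides the search between the encoder and the decoder. Write $\tilde Aw=A_0w\|A_1w\|A_2w$, where the parts have lengths $d_0,d_1,d_2\ge0$. For an integer $s\ge1$, the payload has $\ell=h-d_1-d_2-2s$ bits. The parties also share a uniform word $w^*$, independent of $\pi$, and put $c^*=A_1w^*$.

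- The encoder computes $w_\nu=\pi(u\|\nu\|0^{d_2+s})$ for all $\nu\in\{0,1\}^{d_1+s}$. It sends a uniformly chosen $w=w_\nu$ with $A_1w_\nu=c^*$, or an arbitrary word if there is none. The *header* of the block is $c_0=A_0w$.
- The decoder is given the header. It computes $D(c_0\|c^*\|c_2,y)$ for all $c_2\in\{0,1\}^{d_2}$. It takes the first of these words whose preimage under $\pi$ ends in $d_2+s$ zeros, and outputs the first $\ell$ bits of that preimage.

The cost is $(2^{d_1+s}+2^{d_2})\,\mathrm{poly}(n)$. The payload exceeds the header by $h-a-2s$ bits, however the codeword is split.

**Lemma 3.** *For every payload, a split block with the correct header is decoded correctly with probability at least $1-\bar e-3\cdot2^{-s}$.*

As in [2], nothing is assumed about the distribution of the source codeword.

### C. Construction of the Channel Code

Let blocks $1,\dots,j$ be search blocks and blocks $j+1,\dots,N$ be split blocks, all with independent shared randomness. The encoder works from block $N$ down to block 1. It puts the header of block $i+1$ into the payload of block $i$ for $j<i<N$. It distributes the header of block $j+1$ among the search blocks. All other payload positions carry message bits. The decoder works from block 1 up to block $N$.

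**Theorem 1.** *Fix $N\ge1$ and $t>0$ such that $r/t$ is not an integer. Put*
$$j=\min\bigl\{N,\max\{0,\lfloor r/t\rfloor-1\}\bigr\},\qquad \mathsf R_N(t)=\frac jN\min\{t,H-r\}+\Bigl(1-\frac jN\Bigr)(H-r).$$

*(a) Let $0<R<\mathsf R_N(t)$. There are $\kappa>0$ and a black-box construction with $N$ blocks, rate $R$ and cost $O(2^{nt})$, not using call 4, with the following property. For every instance, every $\delta>0$ and all large $n$, its error probability is at most*
$$(N+\delta)\,\mathrm{Error}(A)+2^{-\kappa n}.$$

*(b) Let $R>\mathsf R_N(t)$. For every black-box construction with $N$ blocks, rate $R$ and cost at most $2^{nt+o(n)}$, there is an instance with $\mathrm{Error}(A)=0$ on which the error probability tends to 1, however $\theta$ is chosen.*

For $N=1$, we have $\mathsf R_1(t)=H-r$ when $t>r/2$, and $\mathsf R_1(t)=\min\{t,H-r\}$ when $t<r/2$. Perturbing $t$ slightly if $r/t$ is an integer gives the next statement.

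**Corollary 2.** *Let $R>0$ and $r+R<H$. If $t>\min\{R,r/2\}$, there are $\kappa>0$ and a one-block black-box construction of rate $R$ and cost $O(2^{nt})$ whose error probability is at most*
$$(1+\delta)\,\mathrm{Error}(A)+2^{-\kappa n} \tag{3}$$
*for every instance, every $\delta>0$ and all large $n$. If $t<\min\{R,r/2\}$, every one-block black-box construction of this rate and cost has error probability tending to 1 on some instance with $\mathrm{Error}(A)=0$.*

**Remark 3.** The bound (3) implies (1). It also turns an exponentially small source coding error into an exponentially small channel coding error, for every general source. The proof of (1) in [2] adds the probability of atypical source words, which can vanish arbitrarily slowly. On the other hand, [2] allows any ensemble of hash functions with a balanced-coloring property, while we use specific maps.

**Remark 4.** The source codes used in Theorem 1(b) have the optimal rate $r=\overline H(\boldsymbol X|\boldsymbol Y)$, so the lower bound does not come from a poor source code. It does not restrict algorithms that exploit the structure of a particular code, such as a sparse matrix.

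## IV. Channel Code with Polynomial Cost

At polynomial cost, a search block carries $O(\log n)$ bits. The first header then needs order $n/\log n$ blocks, and a long chain is needed to make up for them. In such a chain some blocks may fail, so we protect the headers by an outer code.

### A. Packets

Fix an integer $k\ge1$ and a small $\gamma>0$. Put $s=\lceil\gamma n\rceil$ and $\ell=h-s-\lceil\log n\rceil$. A *packet* carries a payload of $\ell$ bits in $k$ blocks.

- The encoder forms the candidates $w_\nu=\pi(u\|\nu\|0^s)$ for $\nu\in\{0,1\}^{\lceil\log n\rceil}$. It estimates each $e(w_\nu)$ from $n$ simulated channel outputs. It selects a candidate $w$ with the smallest estimate and sends it $k$ times. The header is $c=\tilde Aw$.
- The decoder is given the header and computes $D(c,y_1),\dots,D(c,y_k)$. It outputs the payload of the first of these words whose preimage under $\pi$ ends in $s$ zeros. If there is none, it outputs an erasure.

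**Lemma 4.** *For every payload, given the correct header, the decoder outputs a wrong payload with probability at most $2nk2^{-s}$. It outputs the correct payload with probability at least $1-\bar e^{\,k}-o(1)$, where the $o(1)$ term depends only on $n$, $k$ and $\gamma$.*

### B. Construction of the Channel Code

Layer 0 consists of $N_0$ search blocks. For $i\ge1$, layer $i$ consists of $N_i=N_1+i-1$ packets. All search blocks and packets have independent shared randomness.

The payloads of each layer are the symbols of one Reed–Solomon codeword. Its information symbols hold the headers of the next layer and, for $i\ge1$, message bits. The layers are encoded from last to first and decoded from first to last, by erasure decoding. Their increasing sizes make their failure probabilities summable.

**Theorem 3.** *For $0\le\varepsilon<1$, put*
$$\mathsf R^*(\varepsilon)=\max_{k=1,2,\dots}\frac{(1-\varepsilon^k)H-r}{k}.$$

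*(a) Let $0<R<\mathsf R^*(\varepsilon)$. There are $C,\kappa>0$ such that, for every polynomially bounded $N\ge Cn/\log n$, some black-box construction with $N$ blocks, rate $R$ and polynomial cost has the following property. On every instance with $\limsup_n\mathrm{Error}(A)\le\varepsilon$, its error probability for all large $n$ is at most*
$$2^{-\kappa\min\{n,\;(N\log n)/n\}}.$$

*(b) Let $R>\mathsf R^*(\varepsilon)$. For every black-box construction of rate $R$ and cost $2^{o(n)}$, there is an instance with $\mathrm{Error}(A)\le\varepsilon$ on which the error probability tends to 1, however $\theta$ is chosen.*

*(c) Suppose a black-box construction has rate $R>0$, its cost and $S$ are at most $n^d$ for a constant $d>0$, and $N\le rn/(10d\log n)$. Then there is an instance with $\mathrm{Error}(A)=0$ on which the error probability tends to 1, however $\theta$ is chosen.*

The maximum exists and is positive, because the terms are eventually positive and tend to zero. By (a), any fixed error probability is reached with $O(n/\log n)$ blocks, and an exponentially small one with $n^2$ blocks.

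**Remark 5.** We have $\mathsf R^*(0)=H-r$, attained at $k=1$. For $k=1$ the encoder can always send the first candidate, so no simulator is needed. Thus a polynomial-time source code with vanishing error probability gives polynomial-time channel codes, over independent blocks, at every rate covered by [2], provided call 3 runs in polynomial time.

**Remark 6.** For $\varepsilon>0$, the inequality $1-\varepsilon^k\le k(1-\varepsilon)$ gives $\mathsf R^*(\varepsilon)<(1-\varepsilon)(H-r)$. The loss arises because a header must be transmitted even when its packet is lost.

## V. Proofs

### A. Proof of Lemma 1

Fix $H'<H_1<H_2<H$. Put $h_1=\lfloor nH_1\rfloor$, $p=\lceil n\log|\mathcal X|\rceil+n$ and $F(x)=\lfloor2^p\mu(\{x':x'<x\})\rfloor$.

The numbers $F(x)$ cut $\{0,\dots,2^p-1\}$ into consecutive, possibly empty, intervals $I_x$. The interval $I_x$ starts at $F(x)$ and satisfies $\bigl||I_x|-2^p\mu(x)\bigr|<1$. Let $\Gamma(z)=x$ for $z\in I_x$. This map can be computed by binary search. If $e_0(x)$ is the conditional error probability of the source code given $x$, then
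$$2^{-p}\sum_ze_0(\Gamma(z))\le\mathrm{Error}(A)+2^{-n}. \tag{4}$$

The *prefix* of a $p$-bit integer is its first $h_1$ bits. Call $z$ *valid* if $z$ and $F(\Gamma(z))$ have the same prefix. An invalid $z$ lies in an interval containing two consecutive integers with different prefixes, and there are fewer than $2^{h_1}$ such intervals. Any set of at most $2^{h_1}$ words has probability at most
$$\mu(\{x:\mu(x)>2^{-nH_2}\})+2^{h_1-nH_2}=o(1).$$
Hence the fraction $q$ of valid integers tends to 1.

Let $\pi_0$ be a random affine permutation of $\{0,1\}^{h_1}$. The *row* of $w\in\{0,1\}^h$ is the set of $z$ whose prefix is $\pi_0(w\|\nu)$ for some $\nu\in\{0,1\}^{h_1-h}$. The rows partition the $p$-bit integers into sets of size $2^{p-h}$. Define $Bx$ by applying $\pi_0^{-1}$ to the prefix of $F(x)\bmod2^p$ and keeping the first $h$ bits. Then $B\Gamma(z)=w$ for every valid $z$ in the row of $w$.

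Let $g:\{0,1\}^h\to\{0,1\}^{n(p-h)}$ be an independent, uniformly random affine map over $\mathrm{GF}(2)$. Read $g(w)$ as a sequence of $n$ points in the row of $w$. Put $\phi(w)=\Gamma(z)$, where $z$ is the first valid point, or the first point if none is valid.

The fraction $q_w$ of valid points in a row has mean $q$ and variance at most $2^{h-h_1}$. Call the row *bad* if $q_w<q-1/n$. By Chebyshev's inequality, the expected fraction of bad rows is at most $n^22^{h-h_1}$. By Markov's inequality, this fraction is at most $\eta=n2^{(h-h_1)/2}$ except with probability $\eta$. Fix $\pi_0$ with this property, and take $n$ so large that $q-1/n\ge1/2$.

In a row that is not bad, no valid point is drawn with probability at most $2^{-n}$. Otherwise the selected point is uniform among the valid points of the row. Averaging over rows and using (4),
$$\mathbb E_g[\bar e]\le\frac{\mathrm{Error}(A)+2^{-n}}{q-1/n}+2^{-n}+\eta.$$
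The values $g(w)$ are pairwise independent, so the variables $e(w)$ are too. Thus $\bar e$ has variance at most $2^{-h}$, and it exceeds its mean by more than $2^{-h/4}$ with probability at most $2^{-h/2}$. This proves (2). ∎

### B. Proofs of Lemmas 2, 3 and 4

*Proof of Lemma 2.* The transmitted word $w$ is uniform, which gives the first claim. Given $w$ and $y$, the word of any other payload is uniform on the $2^h-1$ words different from $w$. At most $2^a$ words pass the test, since each has the form $D(c,y)$. The union bound gives $(2^b-1)2^a/(2^h-1)\le2^{b+a-h}$. ∎

*Proof of Lemma 3.* Put $V=2^{d_1+s}$ and $q(w)=2^{-h}|\{w':A_1w'=A_1w\}|$. For each $\nu$ and $w$, the event
$$\mathcal E_{\nu,w}=\{w_\nu=w,\ c^*=A_1w\}$$
has probability $2^{-h}q(w)$. Condition on this event. Let $\zeta\ge1$ be the number of indices $\nu'$ with $A_1w_{\nu'}=c^*$. Each other candidate is uniform on the words different from $w$, so $\mathbb E[\zeta]\le1+Vq(w)$. The encoder selects $\nu$ with probability $1/\zeta$.

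Fix $y$. The at most $2^{d_2}$ words $D(A_0w\|A_1w\|c_2,y)$ do not depend on $\pi$. Let $\mathcal G$ be the event that none of them, other than $w$, has a preimage ending in $d_2+s$ zeros. Each word other than $w$ has such a preimage with conditional probability at most $2^{-d_2-s}$. So $\Pr[\mathcal G]\ge1-2^{-s}$, and the Cauchy–Schwarz inequality gives
$$\mathbb E\Bigl[\frac{\mathbf 1_{\mathcal G}}{\zeta}\Bigr]\ge\frac{\Pr[\mathcal G]^2}{\mathbb E[\zeta]}\ge\frac{(1-2^{-s})^2}{1+Vq(w)}.$$

Decoding succeeds if $\nu$ is selected, $D(\tilde Aw,y)=w$, and $\mathcal G$ occurs. Integrate over $y$ and sum over $\nu$ and $w$. The success probability is at least
$$(1-2^{-s})^2\,2^{-h}\sum_w(1-e(w))\frac{Vq(w)}{1+Vq(w)}\ \ge\ 1-2\cdot2^{-s}-\bar e-\sum_w\frac{2^{-h}}{Vq(w)}.$$
Each value taken by $A_1$ contributes $1/V$ to the last sum. That sum is therefore at most $2^{d_1}/V=2^{-s}$. ∎

*Proof of Lemma 4.* Imagine that every candidate is sent $k$ times. For a fixed $\nu$ and one of its outputs $y$, the word $D(\tilde Aw_\nu,y)$ depends on $\pi$ only through $w_\nu$. So it differs from $w_\nu$ and has a preimage ending in $s$ zeros with probability at most $2^{-s}$. A union bound over fewer than $2nk$ outputs proves the first claim.

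Put $\eta=n^{-1/4}$. By Markov's inequality, the fraction of words with $e(w)\le\bar e+\eta$ is at least $\eta/(\bar e+\eta)\ge\eta/2$. By Chebyshev's inequality, no candidate is such a word with probability at most $2/(n\eta)$. By Hoeffding's inequality, all estimates are within $\eta$ of the true values except with probability $4n\exp(-2\sqrt n)$.

Outside these two events, the selected word has $e(w)\le\bar e+3\eta$. All $k$ copies are then decoded incorrectly with probability at most $(\bar e+3\eta)^k$. Together with the first claim, this proves the second. ∎

### C. Proof of Theorem 1(a)

Suppose $t\ge H-r$, so that $R<H-r$. Choose $H'\in(r+R,H)$ and use $N$ search blocks with $b=\lceil nR\rceil$. Lemmas 1 and 2 give the claim.

Now suppose $t<H-r$. If $j<N$, then $(j+2)t>r$. We can therefore choose $t'<t$, $H'<H$ and $\gamma>0$ such that
$$t'+\gamma<t,\qquad \max\{t',2\gamma\}<H'-r,\qquad jt'+(N-j)(H'-r-2\gamma)>NR,$$
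and such that $(j+2)t'\ge r$ if $j<N$. Apply Lemma 1, and use the construction of Section III-C with
$$b=\lceil nt'\rceil,\qquad s=\lceil\gamma n\rceil,\qquad d_1=\min\{b,a\},\qquad d_2=\min\{b,a-d_1\}.$$

If $j<N$, then $d_0=\max\{0,a-2b\}\le jb$, so the first header fits in the search blocks. The other headers fit because $\ell-d_0=h-a-2s>0$. For large $n$, the number of message bits is
$$jb+(N-j)(h-a-2s)\ge nNR.$$
The cost is $2^{b+s}\,\mathrm{poly}(n)=O(2^{nt})$.

Given $\phi$ and $B$, the payload of each block is independent of that block's shared randomness. The message is recovered if every block, when supplied with its true header, is decoded correctly. By Lemmas 2 and 3, the error probability is at most $N(\bar e+3\cdot2^{-s}+2^{b+a-h})$. Lemma 1 completes the proof. ∎

### D. Proof of Theorem 3(a)

Let $k$ attain the maximum in $\mathsf R^*(\varepsilon)$. Choose $H'$ slightly below $H$ and a small $\gamma>0$ such that, with $\beta=1-\varepsilon^k-\gamma>0$,
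$$R_0:=\beta(H'-\gamma)-r-\gamma>0,\qquad (1-2\gamma)R_0/k>R.$$
Fix $\phi,B$ satisfying (2), so that $\bar e\le\varepsilon+o(1)$. Put $\omega=(N\log n)/n\ge C$.

*Parameters.* Take $N_0=\lceil\gamma N\rceil$ search blocks with $b=\lceil\log(nN)\rceil$. Layer 0 uses a Reed–Solomon code over $\mathrm{GF}(2^b)$ of dimension $K_0=\lfloor(1-\varepsilon)N_0/2\rfloor$. It holds the headers of $N_1=\lfloor K_0(\log n)/a\rfloor$ packets. For large $C$ we have $N_1=\Theta(\omega)$ and $N_1\ge4H/\gamma$.

Layer $i\ge1$ uses a Reed–Solomon code over $\mathrm{GF}(2^\ell)$ of dimension $\lfloor\beta N_i\rfloor$. Take as many layers as fit in $N$ blocks, and fill the remaining blocks arbitrarily. All the fields are large enough, and the cost is polynomial.

*Rate.* There are at most $\sqrt{2N}$ packet layers, so at most $k(N_1+\sqrt{2N})=o(N)$ blocks are unused. Hence there are at least $(1-2\gamma)N/k$ packets. For large $n$, the number of message bits in layer $i$ is at least
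$$\lfloor\beta N_i\rfloor\ell-(N_i+1)a\ \ge\ N_i(\beta\ell-a)-2nH\ \ge\ N_inR_0.$$
The total is at least $nNR$.

*Error.* Consider decoding every packet with its true header. By Lemmas 2 and 4, some search block or packet yields a wrong payload with probability at most $N(2^{b+a-h}+2nk2^{-s})=2^{-\Omega(n)}$.

Given the payloads of a layer, its search blocks or packets succeed independently. For large $n$, a search block succeeds with probability at least $3(1-\varepsilon)/4$, and a packet with probability at least $\beta+\gamma/2$. By Hoeffding's inequality, the probability that some layer has fewer correct symbols than its dimension is at most
$$\exp\bigl(-(1-\varepsilon)^2N_0/8\bigr)+\sum_{i\ge1}\exp(-\gamma^2N_i/2).$$
The sum is geometric, so this expression is $2^{-\Omega(\omega)}$ when $C$ is large.

If neither event occurs, induction over the layers shows that the decoder recovers all headers and message bits. Adding the exceptional probability in Lemma 1 gives the stated bound for suitable $C$ and $\kappa$. ∎

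### E. Instances for the Converse Parts

From now on, $h=\lfloor nH\rfloor$, $K=2^a$ and $L=2^{h-a}$, and $n$ is large. The source is uniform on a fixed set $\mathcal U\subset\mathcal X^n$ of size $KL$. Both $A$ and the channel treat every word outside $\mathcal U$ as one fixed element of $\mathcal U$. We may therefore assume that the algorithms use only words in $\mathcal U$.

Let $A:\mathcal U\to\{0,1\}^a$ be *balanced*, meaning that every bin $A^{-1}(c)$ has $L$ elements. A *menu* is a function $y$ that selects an entry $y(c)\in A^{-1}(c)$ for every $c$. Let $Q_A$ be the uniform distribution on menus.

On input $x$, the channel draws a menu from $Q_A$. With probability $1-\varepsilon$ it overwrites the entry at $Ax$ by $x$. It then outputs the menu, regarded as an element of $\mathcal Y^n$ with $\mathcal Y=\mathbb N$. The source decoder is $x_A(c|y)=y(c)$, so $\mathrm{Error}(A)\le\varepsilon$.

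When $\varepsilon=0$, the input is uniform on the $K$ entries of the output, which justifies Remark 4. In that case we also have
$$W(y|x)\le L\,Q_A(y)\qquad\text{for all }x,y. \tag{5}$$

*Normal form.* Let $T$ be twice the cost. We may assume that each algorithm makes at most $T$ steps of the following kinds.

- A *forward query* $x$ returns $Ax$.
- A *backward query* $c$ returns a new uniform sample from $A^{-1}(c)$.
- A *probe* $(i,c)$, made only by the decoder, returns entry $c$ of the $i$th received menu.

Indeed, call 3 does not depend on $A$. A simulator call on $x$ can be replaced by a forward query and a private coin deciding whether to overwrite. Each entry of the simulated menu is then $x$ or the answer to a backward query, and is remembered once obtained. We further assume that no probe is repeated, and that the encoder ends with forward queries on $x_1,\dots,x_N$. Note that $N\le T$.

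Given $A$, let $E_1,\dots,E_T$, $G_1,\dots,G_T$ and $Z_1,\dots,Z_N$ be independent menus with law $Q_A$. A backward query $c$ returns $E_\sigma(c)$ at encoder step $\sigma$, and $G_\tau(c)$ at decoder step $\tau$. Let $\xi_1,\dots,\xi_N$ be independent bits with $\Pr[\xi_i=1]=1-\varepsilon$. The output $Y_i$ is $Z_i$, with the entry at $Ax_i$ overwritten by $x_i$ if $\xi_i=1$. Block $i$ is *opened* if $\xi_i=1$ and the decoder probes $(i,Ax_i)$.

A procedure *meets* a word when it makes a forward query on it or reads it from a menu. The word $x_i$ is *chosen* if the encoder first meets it in a forward query. Otherwise it is *sampled*: the encoder first meets it as $E_{\sigma_i}(Ax_i)$ at some step $\sigma_i$.

*Restrictions.* A *restriction* prescribes the values of $A$ on a set $\mathcal P$ of at most $2T(S-1)$ words, consistently with some balanced map. In Lemmas 5 and 6, we fix $\theta$ and a restriction, and draw $A$ uniformly from the balanced maps that extend it. Lemma 7 in the Appendix converts such bounds, at the price of a factor 2, into bounds for one $A$ and all $\theta$.

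Put $\Lambda=4TS$, and assume $\Lambda\le KL/2$. The decoder's *list* consists of $\mathcal P$, followed by the words it has met so far, in order. It has at most $\Lambda$ entries, and the bin of each is known.

Consider any procedure that makes forward queries and reads entries of the menus $E_\sigma,G_\tau,Z_i$, meeting at most $2T$ words. A newly read entry at $c$ equals $x$ with probability $\mathbf 1[Ax=c]/L$. So, given all answers so far, $A$ is uniform among the balanced maps with the known values on $\mathcal P$ and on the words met. Consequently, if $x\notin\mathcal P$ has not been met, then for every $c$,
$$\Pr[Ax=c\mid\text{past}]\le\frac{L}{KL-\Lambda}\le\frac2K. \tag{6}$$

### F. Proofs of Theorems 1(b) and 3(c)

**Lemma 5.** *Let $\varepsilon=0$ and $J=2N\Lambda$. The probability of correct decoding is at most*
$$\frac{J^N}{M}+\sum_{f=1}^N\binom NfJ^{N-f}\min\Bigl\{\frac{L^f}{M},\frac{2T^2}{K}\Bigr\}. \tag{7}$$

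*Proof.* Call block $i$ *fresh* if $x_i$ is chosen, the block is opened, and $x_i$ is not on the list when the opening probe is issued. Call it *leading* if $x_i$ is sampled and differs from $x_1,\dots,x_{i-1}$.

For each leading block, give the decoder $E_{\sigma_i}$ in place of $Y_i$. This does not change the joint law of $A$, the message and the runs of the two algorithms. Indeed, these $\sigma_i$ are distinct, $E_{\sigma_i}$ has entry $x_i$ at $Ax_i$, and the encoder has read none of its other entries.

Fix a set $\mathcal F$ of $f$ blocks. A *hint* for a block $i\notin\mathcal F$ is one of the following rules for answering a probe $(i,c)$.

1. The hint is an index $\sigma$. Answer $E_\sigma(c)$.
2. The hint is blank. Answer $Z_i(c)$.
3. The hint is a step $\tau$ and a block whose own hint is an index $\sigma$. Answer $E_\sigma(c)$ at step $\tau$, and $Z_i(c)$ at other steps.
4. The hint is a position in the list. If that position is already filled by a word of bin $c$, answer with that word. Otherwise answer $Z_i(c)$.

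There are at most $T+1+TN+\Lambda\le J$ hints for each block.

If $\mathcal F$ is the set of fresh blocks, some choice of hints reproduces all answers to probes outside $\mathcal F$. Use rule 1 for leading blocks. Among the other blocks, use rule 2 for those not opened, rule 3 for opened sampled ones, and rule 4 for opened chosen ones. We now prove two bounds.

*First bound.* Fix the hints, and run the decoder with these hints and the menus $(Y_i)_{i\in\mathcal F}$. Its output is a function of those menus and of
$$\Omega=\bigl(A,(E_\sigma),(G_\tau),(Z_i)_{i\notin\mathcal F},\text{private coins}\bigr),$$
which is independent of the message $m$. Given $(m,\Omega)$, the words $x_i$ are fixed. By (5), the conditional law of $(Y_i)_{i\in\mathcal F}$ is at most $L^fQ_A^{\otimes f}$. Under $Q_A^{\otimes f}$ the output would be independent of $m$. Hence the output equals $m$ with probability at most $L^f/M$. Summing over hints,
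$$\Pr[\text{success, and the fresh set is }\mathcal F]\le J^{N-f}L^f/M.$$

*Second bound.* Let $f\ge1$, and fix the hints and a step $\tau$. Consider a procedure with two phases. First, run the decoder with these hints and the menus $(Z_i)_{i\in\mathcal F}$ until it issues step $\tau$. Stop unless this step is a probe, say with codeword $c^*$. Second, run the encoder on $m$.

Let $\mathcal B$ be the event that, in the second phase, a forward query returns $c^*$ on a word outside $\mathcal P$ that the procedure has not yet met. By (6), $\Pr[\mathcal B]\le2T/K$.

Suppose that the fresh set is $\mathcal F$, the hints are correct, and $\tau$ is the first step at which a fresh block $i$ is opened. Then the first phase agrees with the real decoder, and $c^*=Ax_i$. The word $x_i$ is outside $\mathcal P$ and is not met in the first phase. The encoder first meets it in a forward query, so $\mathcal B$ occurs. Summing over hints and $\tau$,
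$$\Pr[\text{the fresh set is }\mathcal F]\le J^{N-f}\,2T^2/K.$$
Summing over $\mathcal F$ gives (7). ∎

*Proof of Theorem 1(b).* Take $\varepsilon=0$. If $t\ge H-r$, then $R>H-r$, and (5) bounds the success probability by $L^N/M\to0$ for every $A$ and $\theta$.

Let $t<H-r$. Then $T,\Lambda,J\le2^{nt+o(n)}$, so $\Lambda\le KL/2$ for large $n$. The terms of (7) with $f\le N-j$, including the first term, are at most
$$2^{n[jt+(N-j)(H-r)-NR]+o(n)}\to0.$$
Terms with $f>N-j$ occur only if $j\ge1$. In that case $j+1\le\lfloor r/t\rfloor<r/t$, and these terms are at most
$$2^NJ^{j-1}\,2T^2/K\le2^{n[(j+1)t-r]+o(n)}\to0.$$
Lemma 7 supplies the required $A$ for each $n$. ∎

*Proof of Theorem 3(c).* Since $N\le\Lambda/4$, we have $J+1\le\Lambda^2$. Whenever
$$\Lambda^{2N}\le2^{nr/2}, \tag{8}$$
the bound (7) is therefore at most
$$(\Lambda^22^{-nR})^N+2T^22^{-nr/2}. \tag{9}$$
This tends to zero if $\Lambda=2^{o(n)}$. Under the hypotheses of (c), $\Lambda\le8n^{2d}$, so $2N\log\Lambda\le(0.4+o(1))nr$ and (8) holds for large $n$. Now apply Lemma 7. ∎

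### G. Proof of Theorem 3(b)

The next lemma charges $a$ bits whenever the decoder correctly predicts the codeword of a new chosen word, even if the channel has lost that word.

**Lemma 6.** *Let $\lambda>0$ and $\Delta=nN\mathsf R^*(\varepsilon)+\lambda Nh$. The probability of correct decoding is at most*
$$\frac1{4\lambda^2N}+\frac{TN}{L}+\frac{\Lambda^{6N}2^{\Delta}}{M}. \tag{10}$$

*Proof.* Here all blocks have their original outputs $Y_i$. Let $v$ range over the distinct chosen words among $x_1,\dots,x_N$, and let $k_v$ be the multiplicity of $v$.

- The word $v$ is *hit* at the first probe $(i,Av)$ with $x_i=v$.
- It is *predicted* if it is hit and is not on the list when that probe is issued.
- It is *alive* if $\xi_i=1$ for some $i$ with $x_i=v$.

Let $f$ count the predicted words, and let $f'$ count those that are also alive.

*Step 1: two unlikely events.* Fix all randomness except the bits $\xi_i$ of blocks with chosen words. Until $v$ is hit, the decoder's run does not depend on $(\xi_i)_{i:x_i=v}$. Reveal these bits just after the hitting probe is issued. By then it is known whether $v$ is predicted, and $v$ is alive with conditional probability $1-\varepsilon^{k_v}$. Thus
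$$\Xi=\sum_{v\text{ predicted}}\bigl(\mathbf 1[v\text{ alive}]-(1-\varepsilon^{k_v})\bigr)$$
is a sum of at most $N$ martingale differences, each of conditional variance at most $1/4$. Since $\sum_vk_v\le N$,
$$f'h-fa=\sum_{v\text{ predicted}}\bigl[(1-\varepsilon^{k_v})h-a\bigr]+h\Xi\le nN\mathsf R^*(\varepsilon)+h\Xi.$$
Chebyshev's inequality gives $\Pr[f'h-fa>\Delta]\le1/(4\lambda^2N)$.

Next, condition on $A$, the encoder's run and the bits $\xi_i$. Each entry of a menu $Z_i$ or $G_\tau$ returned to the decoder is a new uniform element of a bin. So one of these entries belongs to $\{x_1,\dots,x_N\}$ with probability at most $TN/L$.

Call a run *regular* if neither of these two events occurs.

*Step 2: scripts.* A *script* has two parts.

First, for each block it gives either no instruction, or a decoder step together with an answer to the probe $(i,c)$ made at that step. The answer is specified in one of three ways: by a position in the list, by an index $\sigma$ meaning $E_\sigma(c)$, or by an explicitly written word.

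Second, it contains $f\le N$ pairs $(\tau,\rho)$, where $\tau\le T$ and the numbers $\rho\le2T$ are distinct.

Apart from explicit words, each block has at most $1+T(\Lambda+T+1)\le\Lambda^2$ options. The number of scripts with $f$ pairs and $g$ explicit words is therefore at most
$$\Lambda^{2N}(2T^2)^f\,2^{gh}. \tag{11}$$

The *replay* of a script runs the decoder, answering probes from the menus $Z_i$ except where the script gives an answer. Before returning an explicit word, it makes a forward query on that word. When the decoder outputs $\hat m$, the replay runs the encoder on $\hat m$. It aborts if an instruction cannot be followed or either algorithm exceeds $T$ steps. It makes at most $2T$ forward queries, meets at most $2T$ words, and does not use the actual message $m$.

The replay *passes* if it does not abort and the following hold for each pair $(\tau,\rho)$:

- decoder step $\tau$ is a probe, issued before the $\rho$th forward query of the replay;
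- that query is on a word outside $\mathcal P$ that the replay has not met before;
- its answer is the codeword of the probe at step $\tau$.

Apply (6) successively at the $f$ distinct queries. Since $m$ is independent of the replay,
$$\Pr[\text{the replay passes and }\hat m=m]\le(2/K)^f/M. \tag{12}$$

*Step 3: every successful regular run has a script.* For each opened block, record its opening step. Specify $x_i$ by its position if it is already on the list. Otherwise use $\sigma_i$ if $x_i$ is sampled, and write $x_i$ explicitly if it is chosen. An explicit word is predicted and alive, and it stays on the list afterwards. Hence $g\le f'$, and regularity gives $gh-fa\le\Delta$.

The replay of these instructions reproduces the decoder's run. Because $\hat m=m$, it then reproduces the encoder's run.

Let $v$ be a predicted word, hit at step $\tau$. It lies outside $\mathcal P$, and the replay has not met it when that probe is issued. The replay meets it eventually, because the encoder does. We claim that the first meeting is a forward query. It cannot be an entry of $Z_i$ or $G_\tau$, by regularity. It cannot be an entry $E_{\sigma_i}(c)$ supplied by the script, since those are sampled words. It cannot be a backward query of the encoder, since $v$ is chosen. This proves the claim, and the query returns $Av$.

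Add the pair $(\tau,\rho)$, where $\rho$ is the index of that query. Doing this for all $f$ predicted words gives a script whose replay passes and outputs $m$.

Finally, sum (12) over all scripts with $gh-fa\le\Delta$. By (11), a successful regular run has probability at most
$$(N+1)^2\Lambda^{2N}(4T^2)^N2^\Delta/M\le\Lambda^{6N}2^\Delta/M.$$
Together with Step 1, this proves (10). ∎

*Proof of Theorem 3(b).* Here $\Lambda=2^{o(n)}$. For those $n$ that satisfy (8), use the channel with $\varepsilon=0$ and the bound (9).

For the other $n$, we have $N>nr/(4\log\Lambda)$, which tends to infinity. Use Lemma 6 with $\lambda=(R-\mathsf R^*(\varepsilon))/(2H)$. The first two terms of (10) tend to zero. The third is at most
$$\bigl(\Lambda^6\,2^{-n(R-\mathsf R^*(\varepsilon))/2}\bigr)^N\to0.$$
In both cases, Lemma 7 supplies a map $A$ with $\mathrm{Error}(A)\le\varepsilon$ for which the success probability tends to zero uniformly in $\theta$. ∎

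## Appendix: Removal of the Shared String

This appendix adapts the known reduction from algorithms with advice to repeated runs without advice (see [19, Section 4]) to the setting of Section V-E.

**Lemma 7.** *Suppose that, for every $\theta$ and every restriction, the success probability averaged over the balanced extensions $A$ is at most $\eta$. Then there is a balanced $A$ for which the success probability is at most $2\eta$ for every $\theta\in\{0,1\}^S$.*

*Proof.* Let $p(A,\theta)$ be the success probability, and draw $A$ uniformly from all balanced maps. Fix $\theta$, and run the code $S$ times with the same $A$ and with independent messages, menus and coins.

Each run meets at most $2T$ words. Condition on the messages, coins, bits $\xi_i$ and answers of the earlier runs. By the observation preceding (6), $A$ is then uniform among the extensions of a restriction. So each run succeeds with conditional probability at most $\eta$, and $\mathbb E_A[p(A,\theta)^S]\le\eta^S$.

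Summing over $\theta$ gives
$$\mathbb E_A\sum_\theta p(A,\theta)^S\le(2\eta)^S.$$
Some $A$ therefore has $p(A,\theta)\le2\eta$ for all $\theta$. ∎
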